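# The Price of Estimating Before Clustering: Exact Limits for Two Nearby Subspaces Observed Through Heteroscedastic Batches

Claude

*Autonomous unpublished manuscript*

***Abstract*—Riemannian clustering methods first reduce each batch of data to a descriptor, such as an estimated subspace, and then cluster the descriptors. This paper determines what the first step costs for rank-$k$ heteroscedastic signals in $p$-dimensional white Gaussian noise. We consider two equiprobable classes with the same bounded textures and with subspaces at distance of order $p^{-1/2}$. The rank is $o(p/\log p)$, the batch size is proportional to $p$, and the number of batches is proportional to $pk$. We compute the limiting minimax clustering error from the raw data, and from the best descriptor of $o(p^2)$ bits. The principal subspace is optimal among all such descriptors, yet it always loses a fixed fraction of the Fisher information. When a single batch is below the spectral threshold, every such descriptor gives chance-level clustering, even at separations where the raw data give an arbitrarily small error. A polynomial-time algorithm that clusters Riemannian gradients at a pooled estimate approaches the raw-data limit. The lower bounds hold even with known textures. The algorithms use the individual textures, unless these are constant or $k^2\gg p\log p$.**

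***Index Terms*—Probabilistic PCA, Heteroscedastic data, Grassmann manifold, Fisher information, Clustering, Phase transitions**

## I. Introduction

A common way to classify batches of signals, such as image patches or EEG epochs, is to estimate a parameter on each batch and work with the estimates on their manifold [1], [2]. Collas *et al.* [3] apply this principle to low-rank signals whose power, or *texture*, varies across samples. They derive the Fisher information metric of the model and cluster maximum likelihood estimates (MLEs) with a Riemannian *K-means++*.

For long batches of fixed dimension, this reduction is justified by the asymptotic sufficiency of the MLE. That argument is unavailable when the batch size $n$ is comparable to the dimension $p$. The hyperspectral experiment of [3], for example, has $n=49$ and $p=200$.

Several lines of work address parts of this regime. The accuracy of principal component analysis (PCA) and its phase transition are known [4], [5], including for optimally weighted heteroscedastic data [6], [7]. In distributed PCA, averaging local projectors [8] is less efficient than pooling at moderate SNR, and a second round repairs this [9]. These results concern a single data set or particular summaries. Clustering limits are known for Gaussian mixtures [10], [11] and for mixtures with low-rank or sparse means [12], [13], without compression.

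For arbitrary summaries, [14] bounds the Fisher information at a fixed parameter. Such a bound cannot detect a loss once the summary is large enough to encode the score at that parameter. Memory and communication lower bounds for PCA and related problems [15]–[17] give orders of magnitude, but no exact efficiency.

Three questions remain. How much clustering accuracy is lost by estimating first? Could a better descriptor avoid the loss? If not, what should be clustered instead? We answer them for two nearby classes with common bounded textures, in the regime of Section II-C.

i) *Information in a descriptor.* A batch with textures $\tau_i$ has information $\sum_i\tau_i^2/(1+\tau_i)$ about its subspace [3]. We show that, on average over subspaces, any descriptor of $o(p^2)$ bits retains at most
$$\sum_i\frac{q\tau_i^2}{1+q\tau_i}+o(p),$$
where $q\in[0,1)$ is the limiting squared cosine achieved by weighted PCA.

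ii) *Exact clustering limits.* We obtain the limiting minimax error with and without descriptors. No descriptor of $o(p^2)$ bits improves on the principal subspace. Strictly below the spectral threshold, $S$-bit descriptors require a squared separation of order at least $p/S$, whereas order $1/p$ suffices for raw data.

iii) *A lossless alternative.* The Riemannian gradient of the batch likelihood at a pooled estimate has the same dimension as a subspace. Clustering these gradients approaches the raw-data limit in polynomial time.

The attainability statements require textures that are known or constant, or a rank with $k^2\gg p\log p$. The lower bounds need none of these conditions.

Section II defines the model and the risks. Section III bounds the information in a descriptor. Section IV gives the clustering limits, and Section V the algorithm. The proofs are in the Appendix.

## II. Model and clustering risks

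### A. Heteroscedastic batches

Let $U\in\mathbb C^{p\times k}$ have orthonormal columns, and put $P=UU^H$ and $P^\perp=I-P$. Under the law $Q_U$, a batch $X=[x_1,\dots,x_n]$ has independent columns $x_i\sim\mathcal{CN}(0,I+\tau_iP)$. Define
$$W=\frac1p\sum_{i=1}^n w_ix_ix_i^H,\qquad w_i=\frac{\tau_i}{1+\tau_i}.$$
For another basis $U'$ with projector $P'$,
$$\frac{dQ_{U'}}{dQ_U}=\exp\big(p\operatorname{Tr}[W(P'-P)]\big).\tag{1}$$
With known textures, the MLE is therefore the projector $\hat P$ onto the $k$ leading eigenvectors of $W$. We call it the *principal subspace*.

We write $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^HB)$, and $\|\cdot\|$ for the operator norm. The horizontal space $\{\Theta:U^H\Theta=0\}$ has real dimension $D=2k(p-k)$. The Grassmann distance is the Euclidean norm of the principal angles, and $\exp_U$ is the associated exponential map.

### B. Descriptors and risks

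Two unknown subspaces $U_+,U_-$ lie at distance $d$. The labels $y_1,\dots,y_M$ are independent uniform signs. Given the labels, the batches $X_m\sim Q_{U_{y_m}}$ are independent. The loss of a clustering $\hat y\in\{\pm1\}^M$ is the misclassified fraction up to a global sign,
$$\frac12\Big(1-\Big|\frac1M\sum_m y_m\hat y_m\Big|\Big).$$

**Definition 1** (Risks). *An $S$-bit descriptor is a measurable map $T$ from batches to a set of at most $2^S$ elements, with $S\ge1$. The risk $R_S$ is the infimum, over $T$ and over rules based on $T(X_1),\dots,T(X_M)$, of the largest expected loss over pairs at distance $d$. The risk $R_{\rm raw}$ is defined in the same way for rules based on $X_1,\dots,X_M$.*

Procedures may be randomized, may know $d$ and the textures, and have unlimited computing time. The descriptor of [3] consists of a subspace and $n$ textures. Stored with $O(\log p)$ bits per coordinate, it has $S=O(pk\log p)$.

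### C. Asymptotic regime

All limits are taken as $p\to\infty$. We use two assumptions.

**(A)** $n/p\to\alpha\in(0,\infty)$ and $1\le k=o(p/\log p)$. The textures lie in a fixed interval $[0,\tau_{\max}]$, and their empirical law converges to that of a variable $\tau$ with $\mathbb E\tau>0$.

**(B)** $pd^2\to\delta\in(0,\infty)$ and $M/D\to\beta\in(0,\infty)$.

Put $a=\alpha\mathbb E\tau$ and $\gamma=\alpha\mathbb E\tau^2$. The spectral threshold of one batch is $\gamma=1$. Let $q=0$ if $\gamma\le1$. Otherwise, let $q\in(0,1)$ be the unique solution of
$$\alpha(1-q)\,\mathbb E\frac{\tau^2}{1+q\tau}=1.\tag{2}$$
The raw and descriptor information constants are
$$j_r=\alpha\,\mathbb E\frac{\tau^2}{1+\tau},\qquad j_d=\alpha\,\mathbb E\frac{q\tau^2}{1+q\tau}=\frac q{1-q}.\tag{3}$$
Since $q<1$, we always have $j_d<j_r$. In the notation of [3], $j_r=\lim nc_{\boldsymbol\tau}/p$. We also set $\mu_r=\delta j_r/2$ and $\mu_d=\delta j_d/2$.

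Constants $c,C$ depend only on $\tau_{\max}$ and the limiting parameters, and inequalities are asserted for large $p$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every fixed power of $1/p$.

## III. Information carried by a descriptor

### A. Spectrum of one batch

The following facts are of a classical type [4]–[6]. We need them in operator norm and for growing rank.

**Proposition 1** (Spectrum). *Assume (A), and let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $W$ under $Q_U$. There are $C,\kappa>0$ such that, for each $\varepsilon>0$, the following hold w.o.p.*

1. *$\|W\|\le C$, $\ |\operatorname{Tr}W/p-(a-j_r)|\le\varepsilon$, $\ \|U^HWU-aI\|\le\varepsilon$, and $\|U^HWP^\perp WU-j_rI\|\le\varepsilon$.*
2. *If $\gamma<1$, then $\lambda_1\le1+a-\kappa$.*
3. *If $\gamma>1$, then $\lambda_{k+1}\le1+a-\kappa$, $\ \max_{l\le k}|\lambda_l-1-a|\le\varepsilon$, and $\|U^H\hat PU-qI\|\le\varepsilon$.*

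*Proof.* See Appendix A. □

### B. The part of the score that cannot be stored

By (1), the score in a horizontal direction $\Theta$ is $2p\langle\Theta,P^\perp WU\rangle$. A descriptor must be formed without knowing $U$. Given the batch, the part of $U$ outside the principal subspace is spread over order $p$ eigenvectors of $W$, and $o(p^2)$ bits cannot describe them.

The next inequality makes this precise. It is an entropy form of the Brascamp–Lieb inequalities of [18], [19], and we follow their heat-flow method.

**Proposition 2** (Restriction of a Haar matrix). *Let $V$ be Haar distributed on the unitary group $\mathcal U_N$, and let $T$ be a finite-valued function of $V$. Let $\mathcal L$ be an independent random subspace whose projector satisfies $\mathbb E\Pi_{\mathcal L}\preceq\eta I$. Then the mutual information satisfies*
$$I(T;V|_{\mathcal L}\mid\mathcal L)\le2\eta H(T).$$

*Proof.* See Appendix B. □

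**Proposition 3** (Score decomposition). *Assume (A) and $\gamma\ne1$. Let $U$ be uniform and $X\sim Q_U$. There are a σ-field $\mathcal H\supset\sigma(U)$, an event $\Omega\in\mathcal H$ of probability at least $1-p^{-18}$, and horizontal matrices $\Xi_1,\Xi_2$ such that*
$$\mathbf 1_\Omega P^\perp WU=\Xi_1+\Xi_2,\qquad\Xi_1^H\Xi_2=0,$$
*with the following properties.*

1. *$\Xi_1$ is $\mathcal H$-measurable and vanishes if $\gamma<1$. Given $U$, its law is invariant under the unitary maps that fix $U$.*
2. *Uniformly on $\Omega$, in operator norm, $\Xi_1^H\Xi_1=j_dI+o(1)$ and $\Xi_2^H\Xi_2=(j_r-j_d)I+o(1)$.*
3. *$\mathbb E[e^{\langle A,\Xi_2\rangle}\mid\mathcal H]\le e^{C\|A\|_F^2/p}$ for every $A$.*
4. *Every $S$-bit descriptor satisfies $I(T;\Xi_2\mid\mathcal H)\le CkS/p$.*

*Proof.* See Appendix C. □

### C. Fisher information and local experiment

For uniform $U$ and $X\sim Q_U$, define
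$$\mathcal J(T)=\frac1k\,\mathbb E\big\|\mathbb E[P^\perp WU\mid U,T]\big\|_F^2.$$
The Fisher information of $T$, averaged over $U$ and over unit directions, equals $2p^2\mathcal J(T)/(p-k)$. For $T=X$ this is the coefficient $2nc_{\boldsymbol\tau}$ of the metric in [3], and $\mathcal J(X)\to j_r$.

Given $U$, let $\Theta$ be uniform on the horizontal unit sphere. Let $\mathsf R_{U,\Theta}$ be the law of $T(X)$ when the true subspace is $\exp_U(d\Theta/2)$.

**Theorem 1** (Information in any descriptor). *Assume (A) and $\gamma\ne1$, and let $T$ be any sequence of $S$-bit descriptors.*

1. *$\mathcal J(T)\le j_d+o(1)+CS/p^2$. If $\gamma<1$, then $\mathcal J(T)\le CS/p^2$.*
2. *Suppose that $S=o(p^2)$ and $pd^2\to\delta\in(0,\infty)$. There are Markov kernels $K_U$, not depending on $\Theta$, such that*
$$\mathbb E\,\mathrm{TV}\big(\mathsf R_{U,\Theta},\ K_U\,\mathcal N(\sqrt{\mu_d}\,\Theta,I_D)\big)\to0.\tag{4}$$

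*For $T=X$ and any $\gamma$, (4) holds with $\mu_r$ in place of $\mu_d$.*

*Proof.* See Appendix D. □

Thus every descriptor of $o(p^2)$ bits can be simulated locally from one Gaussian observation whose signal-to-noise ratio is set by $j_d$.

## IV. Limits of clustering

### A. The Gaussian benchmark

Let $\mathsf m(s)=\mathbb E\tanh(s+\sqrt sZ)$, where $Z$ is standard normal with distribution function $\Phi$. The function $\mathsf m$ is increasing and strictly concave, with $\mathsf m'(0)=1$ [20]. Let $\rho$ be the largest solution in $[0,1)$ of
$$\frac\rho{1-\rho}=\beta\mu\,\mathsf m(\mu\rho),\tag{5}$$
and set $\mathcal E(\beta,\mu)=\Phi(-\sqrt{\mu\rho})$. By concavity, $\mathcal E$ is continuous, and $\mathcal E<1/2$ exactly when $\beta\mu^2>1$.

We use two published results on the mixture
$$G_m=y_m\sqrt\mu\,\theta+Z_m\in\mathbb R^D,\qquad m\le M,\tag{6}$$
where $\theta$ is uniform on the unit sphere, the $Z_m$ are standard Gaussian, and $M/D\to\beta$.

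**(G1)** [10] Suppose that each label is revealed independently with probability $\eta>0$. The Bayes error on a further point converges to $\Phi(-\sqrt{\mu\rho_\eta})$, where $\rho_\eta$ solves (5) with $\mathsf m$ replaced by $\eta+(1-\eta)\mathsf m$.

**(G2)** [11] Suppose that $\beta\mu^2>1$. The leading singular value of $G/\sqrt M$ is then separated from the others. Run approximate message passing (AMP) from the leading singular vector, with a linear denoiser for $\theta$ and the Bayes $\tanh$ denoiser for the labels. After $t$ iterations the loss converges to $\Phi(-\sqrt{\mu\rho_t})$, where $\rho_0>0$ and $\rho_{t+1}/(1-\rho_{t+1})=\beta\mu\,\mathsf m(\mu\rho_t)$. By concavity, $\rho_t\to\rho$.

### B. Main results

**Theorem 2** (Exact minimax errors). *Assume (A) and (B). Then*
$$R_{\rm raw}\to\mathcal E(\beta,\delta j_r/2).$$
*For every $S=o(p^2)$,*
$$\liminf R_S\ge\mathcal E(\beta,\delta j_d/2).$$
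*If also $S\ge10pk\log_2p$, then $R_S$ converges to this bound, and the rounded principal subspace is an asymptotically optimal descriptor.*

*Proof.* The lower bounds are proved in Appendix E. The upper bounds follow from Proposition 4 below. □

When $\gamma<1$, the failure of descriptors extends well beyond the scale $d\asymp p^{-1/2}$, and more batches do not help.

**Theorem 3** (Collapse below the spectral threshold). *Assume (A) and $\gamma<1$. For large $p$, every $S,M\ge1$ and every $d\le\pi/2$,*
$$R_S\ge\frac12-Cd\sqrt{\frac Sp}-\frac1{2\sqrt M}.$$

*Proof.* See Appendix F. □

### C. Interpretation

Raw data permit better-than-chance clustering exactly when $\beta\delta^2j_r^2>4$. Descriptors of $o(p^2)$ bits permit it exactly when $\beta\delta^2j_d^2>4$. Estimating first therefore multiplies the critical number of batches by $(j_r/j_d)^2$.

For constant textures, (2) and (3) give
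$$\frac{j_d}{j_r}=\Big(1-\frac1{\alpha\tau^2}\Big)_+.$$
The effect is that of discarding $p/\tau^2$ samples from every batch. With $\tau=1$ and $n=2p$, four times as many batches are needed. With $\tau=1$ and $n\le p$, the descriptor error tends to $1/2$ for every $\delta$, while the limiting raw-data error tends to zero as $\delta\to\infty$. No choice of metric or mean on the descriptor space can remove this loss.

## V. Clustering in a common tangent space

Algorithm 1 takes one Hermitian matrix $F_m$ per batch. We use $F=\hat P$ with scale $b=\sqrt{q(1-q)}$, or $F=W$ with scale $b=\sqrt{j_r}$.

> **Algorithm 1: Tangent-space clustering**
>
> **Input:** $F_1,\dots,F_M$, a scale $b$, a fraction $\eta$, an iteration count $t$.
>
> 1. Average the first $M_0=\lceil\eta M\rceil$ matrices. Let $U_0$ contain the $k$ leading eigenvectors of the average, and $U_0^\perp$ the others.
> 2. For $m>M_0$, form $\xi_m=(\sqrt{2p}/b)\,(U_0^\perp)^HF_mU_0$, viewed in $\mathbb R^D$.
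> 3. Center these vectors. Add to all of them the same independent $\mathcal N(0,I_D/(M-M_0))$ vector, and apply a common uniform rotation.
> 4. Run $t$ iterations of the algorithm in (G2). Label the first $M_0$ batches arbitrarily.

**Proposition 4** (Attainability). *Assume (A) and (B), and fix $\varepsilon>0$. There are $\eta$ and $t$ for which the worst-case expected loss of Algorithm 1 is eventually at most*

- *$\mathcal E(\beta,\mu_r)+\varepsilon$, with $F=W$;*
- *$\mathcal E(\beta,\mu_d)+\varepsilon$, with $F=\hat P$ rounded to $10pk\log_2p$ bits, provided $\gamma>1$.*

*If $k^2/(p\log p)\to\infty$, the same holds when $\tau_i$ is replaced by $\hat\tau_i=((\|x_i\|^2-p)/k)_+$. The algorithm then uses only the limiting constants of Section II-C.*

*Proof.* See Appendix G. □

For $\gamma\le1$, the descriptor bound is $1/2$ and any labeling attains it.

With $F=W$, the vector $\xi_m$ is proportional to the subspace part of the Riemannian gradient in [3, Prop. 2], summed over the batch. It is a Fisher-score feature in the sense of [21], and it plays a role similar to the second round in [9]. It escapes the descriptor bound because the base point $U_0$ comes from other batches.

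## VI. Conclusion

For two nearby classes in the proportional regime, the principal subspace is an optimal descriptor among all those of $o(p^2)$ bits. Its efficiency is $j_d/j_r<1$, and vanishes below the spectral threshold. Gradients at a pooled base point restore the raw-data performance with features of the same dimension.

The analysis does not cover classes with different texture laws. When the textures are unknown and nonconstant and $k^2=O(p\log p)$, the lower bounds remain valid, but we do not claim that they are attained.

## Appendix

We use standard Gaussian and matrix concentration inequalities [22]. We also use the bound
$$\mathbb E e^{\langle A,V\rangle}\le e^{C\|A\|_F^2/N}\tag{7}$$
for $V$ Haar on $\mathcal U_N$ [23].

The following construction appears twice. Suppose that the law of a $(p-k)\times k$ matrix $\Xi$ is invariant under left unitary multiplication. Write $\Xi=N(\Xi^H\Xi)^{1/2}$, completing the frame $N$ at random if $\Xi$ is rank deficient. Then $N$ is uniform and independent of $\Xi^H\Xi$. With an independent standard complex Gaussian matrix $\Gamma$ of the same size,
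$$G(\Xi)=\sqrt2\,N(\Gamma^H\Gamma)^{1/2}\tag{8}$$
is exactly $\mathcal N(0,I_D)$. For each $\varepsilon>0$, $\|\Gamma^H\Gamma/p-I\|\le\varepsilon$ w.o.p.

### A. Proof of Proposition 1

Choose coordinates in which $U$ consists of the first $k$ basis vectors. Then
$$p^{-1/2}X\operatorname{diag}(w)^{1/2}=\begin{pmatrix}B^H\\ Z\end{pmatrix},\qquad B=p^{-1/2}\operatorname{diag}(\tau)^{1/2}\Gamma,$$
where $\Gamma$ is an $n\times k$ standard complex Gaussian matrix independent of $Z$. Put $H=Z^HZ$.

For a matrix $A$ of bounded norm that is independent of $\Gamma$, the Hanson–Wright inequality and a net of size $e^{O(k)}$ give, w.o.p.,
$$\big\|B^HAB-p^{-1}\operatorname{Tr}(\operatorname{diag}(\tau)A)I\big\|\le\varepsilon.\tag{9}$$
We have $U^HWU=B^HB$ and $U^HWP^\perp WU=B^HHB$. Item 1 follows from (9) and Gaussian concentration, since $\alpha\mathbb E[\tau w]=j_r$ and $\alpha\mathbb Ew=a-j_r$, where $w=\tau/(1+\tau)$.

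For $0<g<1+1/\tau_{\max}$, define the convex function $z$ and the function $h$ by
$$z(g)=\frac1g+\alpha\mathbb E\frac w{1-gw},\qquad h(g)=\alpha\mathbb E\frac\tau{1-gw}.$$
We use two standard facts about the sample covariance matrix $H$.

- For every such $g$, $\|H\|\le z(g)+o(1)$ in probability [24], [25].
- To the right of these bounds, $p^{-1}\operatorname{Tr}[\operatorname{diag}(\tau)(\zeta-H)^{-1}]$ converges locally uniformly to an analytic function $\phi(\zeta)$. It satisfies $\phi(z(g))=h(g)/z(g)$ when $z'(g)<0$ [25], [26].

Gaussian concentration makes both statements hold w.o.p. at any fixed tolerance. By (9), $\Psi(\zeta)=B^H(\zeta-H)^{-1}B$ is locally uniformly close to $\phi(\zeta)I$. The Schur complement formula gives
$$U^H(\zeta-W)^{-1}U=\zeta^{-1}(I-\Psi(\zeta))^{-1}.\tag{10}$$
It also shows that, for real $\zeta>\|H\|$, the matrix $W$ has as many eigenvalues above $\zeta$ as $\Psi(\zeta)$ has above $1$.

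If $\gamma<1$, then $z(1)=1+a$ and $z'(1)=\gamma-1<0$. Hence $\|H\|$ stays a fixed distance below $1+a$. Since $\phi(1+a)=(a+\gamma)/(1+a)<1$, item 2 follows.

If $\gamma>1$, take $g=1-q$, so that $1-gw=(1+q\tau)/(1+\tau)$. Equation (2) gives
$$z(g)=h(g)=1+a,\qquad z'(g)\le-g^{-2}+g^{-1}<0,\qquad h'(g)=-\frac gq\,z'(g).$$
Again $\|H\|$ stays a fixed distance below $1+a$. The strictly decreasing function $\phi$ crosses $1$ at $1+a$, which proves the eigenvalue claims. At that point, $1/(\zeta-\zeta\phi(\zeta))$ has residue $(1-h'/z')^{-1}=q$. Integrating (10) around it proves the last claim. □

### B. Proof of Proposition 2

Let $f$ be the density of $V$ given a value of $T$. Let $f^{\mathcal L}(V)$ be the average of $f(VR)$ over the unitaries $R$ that fix $\mathcal L$ pointwise. This is the relative density of $V|_{\mathcal L}$. The averaging commutes with the heat flow $f\mapsto f_s$ of the bi-invariant Frobenius metric.

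Represent gradients by skew-Hermitian matrices, using the curves $Ve^{tA}$. The gradient of $f_s^{\mathcal L}$ at $V$ is the average of $R\,\nabla f_s(VR)R^H$. It is orthogonal to the Lie algebra of the averaging subgroup, so it is fixed by the projection
$$\mathcal P(A)=A-\Pi_{\mathcal L}^\perp A\Pi_{\mathcal L}^\perp.$$
This projection commutes with conjugation by $R$, and $\|\mathcal P(A)\|_F^2\le2\|A\Pi_{\mathcal L}\|_F^2$. By Cauchy–Schwarz,
$$\mathbb E_{\mathcal L}\int\frac{\|\nabla f_s^{\mathcal L}\|_F^2}{f_s^{\mathcal L}}\le2\,\mathbb E_{\mathcal L}\int\frac{\|(\nabla f_s)\Pi_{\mathcal L}\|_F^2}{f_s}\le2\eta\int\frac{\|\nabla f_s\|_F^2}{f_s}.$$
Integrating over $s>0$ and using de Bruijn's identity gives
$$\mathbb E_{\mathcal L}\int f^{\mathcal L}\log f^{\mathcal L}\le2\eta\int f\log f.$$
Averaging over the values of $T$ completes the proof. □

### C. Proof of Proposition 3

*Coordinates.* Choose $V$ uniformly among the unitaries with $W=V\Lambda V^H$, where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. Put $X^\circ=V^HX$, $U^\circ=V^HU$ and $P^\circ=U^\circ U^{\circ H}$. By unitary invariance, $V$ is Haar and independent of $(X^\circ,U^\circ)$. By (1), the density of $U^\circ$ given $X^\circ$ is proportional to $\exp(p\operatorname{Tr}\Lambda P^\circ)$.

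Let $\Omega_0$ be the event of Proposition 1, with $\varepsilon\to0$ slowly enough that $\mathbb P(\Omega_0^c)\le p^{-20}$. It depends only on $(X^\circ,U^\circ)$. Call $X^\circ$ *regular* if $\mathbb P(\Omega_0^c\mid X^\circ)\le1/p$, and let $\Omega=\Omega_0\cap\{X^\circ\text{ regular}\}$. Markov's inequality gives $\mathbb P(\Omega^c)\le p^{-18}$.

Set $r=k$ if $\gamma>1$ and $r=0$ if $\gamma<1$. Let $V_1$ consist of the first $r$ columns of $V$, and define
$$\mathcal H=\sigma(X^\circ,U^\circ,V_1,U).$$
On $\Omega$, let $\Xi_2$ be the component of $WU$ orthogonal to $\operatorname{span}(U,V_1)$, and let $\Xi_1=P^\perp WU-\Xi_2$. Off $\Omega$, set both to zero.

The field $\mathcal H$ determines $V$ on $\operatorname{span}(U^\circ,e_1,\dots,e_r)$. On the orthogonal complement, which has dimension at least $p-2k$, $V$ is conditionally a uniform isometry. Together with unitary invariance and (7), this proves items 1 and 3.

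*Gram matrices.* Let $\Pi$ project onto the last $p-r$ coordinates, and put
$$Y=\big[\Pi U^\circ,\ \Pi(\Lambda-aI)U^\circ\big].$$
On $\Omega$, Proposition 1 gives
$$Y^HY=\begin{pmatrix}1-q&-q\\-q&j_r-q\end{pmatrix}\otimes I_k+o(1).\tag{11}$$
The scalar matrix has determinant $(1-q)(j_r-j_d)>0$. The Schur complement of the first block of $Y^HY$ is $\Xi_2^H\Xi_2$, which therefore equals $(j_r-j_d)I+o(1)$. Subtracting it from $U^HWP^\perp WU$ proves item 2.

*Spreading of the posterior.* Under the uniform law on projectors, the derivative of a smooth function along $P^\circ\mapsto[A,P^\circ]$ has mean zero. This holds for skew-Hermitian $A$, and hence for all $A$ by complex linearity. Taking $A=e_le_h^T$ and the function $P^\circ_{lh}\exp(p\operatorname{Tr}\Lambda P^\circ)$ gives
$$\mathbb E[P^\circ_{ll}-P^\circ_{hh}\mid X^\circ]=p(\lambda_l-\lambda_h)\,\mathbb E[|P^\circ_{lh}|^2\mid X^\circ].$$
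Summing over $h$,
$$\mathbb E\big[(1-\lambda_l)P^\circ_{ll}+(P^\circ\Lambda P^\circ)_{ll}\mid X^\circ\big]=k/p.$$
The second term is nonnegative, and on $\Omega_0$ it is at least $(a-\varepsilon)P^\circ_{ll}$. For regular $X^\circ$ and $l>r$, it follows that
$$(\kappa-\varepsilon)\,\mathbb E[P^\circ_{ll}\mid X^\circ]\le(k+a)/p.$$
The matrix $\mathbb E[P^\circ\mid X^\circ]$ is diagonal, by invariance under diagonal unitaries. Hence $\mathbb E[YY^H\mid X^\circ]\preceq(Ck/p)I$ for regular $X^\circ$.

*Information bound.* Let $\mathcal L=\operatorname{span}Y$ on $\Omega$, and $\mathcal L=\{0\}$ otherwise. By (11), $\Pi_{\mathcal L}\preceq CYY^H$. Thus $\mathbb E[\Pi_{\mathcal L}\mid X^\circ]\preceq(Ck/p)I$ for every $X^\circ$.

Given $(X^\circ,V_1)$, the remaining columns of $V$ are parametrized by a Haar element of $\mathcal U_{p-r}$. This element determines $T$ and is independent of $U^\circ$. Proposition 2 yields
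$$I(T;V|_{\mathcal L}\mid X^\circ,U^\circ,V_1)\le CkS/p.$$
On $\Omega$, the conditioning variables and $V|_{\mathcal L}$ determine $(U,\Xi_2)$. Off $\Omega$, $\Xi_2=0$. Data processing and the chain rule prove item 4. □

### D. Proof of Theorem 1

*Fisher information.* By item 3 of Proposition 3 and the Donsker–Varadhan inequality,
$$\mathbb E\big\|\mathbb E[\Xi_2\mid\mathcal H,T]\big\|_F^2\le\frac Cp\,I(T;\Xi_2\mid\mathcal H)\le\frac{CkS}{p^2}.$$
This conditional mean is orthogonal to $\Xi_1$. Also, $\mathbb E[\mathbf 1_{\Omega^c}\|WU\|_F^2]\le Ckp^{-9}$ by Cauchy–Schwarz. Jensen's inequality gives
$$k\mathcal J(T)\le\mathbb E\|\Xi_1\|_F^2+CkS/p^2,$$
which proves the first statement.

*Likelihood expansion.* Let $X\sim Q_U$, with $\Theta$ independent of $X$ given $U$. Let $L$ be the ratio (1) for $U'=\exp_U(d\Theta/2)$, and let $\varphi_l$ be the principal angles between $U$ and $U'$. Gaussian integration in each principal plane gives
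$$\mathbb E[L^2\mid U,\Theta]=\prod_{i,l}\Big(1-\frac{2\tau_i^2}{1+\tau_i}\sin^2\varphi_l\Big)^{-1}\le C,\tag{12}$$
because $\sum_l\varphi_l^2=d^2/4$. Similarly,
$$\mathbb E[\log L\mid U,\Theta]=-\sum_{i,l}\frac{\tau_i^2}{1+\tau_i}\sin^2\varphi_l\to-\frac{\mu_r}2.$$
Write $P'-P=\frac d2(\Theta U^H+U\Theta^H)+E$, where $\|E\|_F\le Cd^2$. The linear term contributes zero mean to $\log L$. The conditional variance of $p\operatorname{Tr}(WE)$ is at most $Cnd^4\to0$. Hence
$$\log L=pd\,\langle\Theta,P^\perp WU\rangle-\mu_r/2+o_P(1).\tag{13}$$

Let $G=G(\Xi_1)$ as in (8), and add its auxiliary randomness to $\mathcal H$. By Proposition 3, $\|pd\,\Xi_1-\sqrt{\mu_d}\,G\|_F^2=o_P(D)$. Define
$$L_1=e^{\sqrt{\mu_d}\langle\Theta,G\rangle-\mu_d/2},\qquad L_2=e^{pd\langle\Theta,\Xi_2\rangle-(\mu_r-\mu_d)/2}.$$
Since $\Theta$ is uniform, (13) implies $L-L_1L_2\to0$ in probability. Uniformly over horizontal $v$ with $\|v\|_F^2=O(D)$,
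$$\mathbb E_\Theta e^{\langle\Theta,v\rangle}=e^{\|v\|_F^2/(2D)}+o(1).\tag{14}$$
So $L_1$ and $L_2$ have bounded fourth moments. With (12), this gives $\mathbb E|L-L_1L_2|\to0$.

*Averaging out $L_2$.* Let $\Xi_2'$ be a conditionally independent copy of $\Xi_2$ given $(\mathcal H,T)$. Data processing gives $I(\Xi_2;\Xi_2'\mid\mathcal H)\le CkS/p$. If the two were independent given $\mathcal H$ alone, items 2 and 3 of Proposition 3 would give
$$\mathbb E\big[\exp(cp\langle\Xi_2,\Xi_2'\rangle^2/k)\mid\mathcal H\big]\le2.$$
The Donsker–Varadhan inequality therefore yields, under their actual law,
$$\frac{\mathbb E\langle\Xi_2,\Xi_2'\rangle^2}{k^2}\le C\Big(\frac1{pk}+\frac S{p^2}\Big)\to0.$$
Put $\psi=\mathbb E[L_2\mid\mathcal H,T,\Theta]$. Applying (14) to $v=pd\,\Xi_2$ and to $v=pd(\Xi_2+\Xi_2')$ gives $\mathbb E\psi\to1$ and $\mathbb E\psi^2\to1$. Thus $\psi\to1$ in mean square. As $L_1$ is determined by $(\mathcal H,\Theta)$,
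$$\mathbb E\big|\mathbb E[L-L_1\mid U,\Theta,T]\big|\to0.$$

Let $K_U$ be the conditional law of $T$ given $G$ under $Q_U$. Relative to the law of $T$ under $Q_U$, the two measures in (4) have densities $\mathbb E[L\mid U,\Theta,T]$ and $\mathbb E[L_1\mid U,\Theta,T]$. This proves (4).

For $T=X$, take $G=G(P^\perp WU)$ and define $L_1$ with $\mu_r$. Proposition 1, (12) and (13) give $\mathbb E|L-L_1|\to0$ directly. □

### E. Lower bounds in Theorem 2

Use the prior $U_\pm=\exp_U(\pm d\Theta/2)$, and reveal $U$ to the clustering rule. Under a prior, a deterministic descriptor suffices. Identify the horizontal space with $\mathbb R^D$. Suppose that (4) holds with parameter $\mu$, which covers raw data, and descriptors when $\gamma\ne1$.

The errors in (4) need not be summable over the batches. We show that they nevertheless carry only $o(M)$ information.

*Coupling.* Draw $G_m$ from (6) with $\theta=\Theta$, and draw $T_m^0\sim K_U(\cdot\mid G_m)$. Given $(U,\Theta,y_m)$, write $\tilde{\mathsf R}$ for the law of $T^0_m$. Put $\mathsf R=\mathsf R_{U,y_m\Theta}$ and $e=\mathrm{TV}(\mathsf R,\tilde{\mathsf R})$.

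Accept $T_m=T_m^0$ with probability $\min(1,d\mathsf R/d\tilde{\mathsf R})$. Otherwise draw $T_m$ afresh from $(\mathsf R-\tilde{\mathsf R})_+/e$. Then the $T_m$ have exactly the law of the observed descriptors. Let $T_m'$ be a blank symbol upon acceptance, and $T_m$ otherwise.

Choose $\bar e>0$ with $\mathbb Ee\le\bar e\to0$. Let $\mathsf R_0$ be the law of $T$ under $Q_U$. By (12) and Jensen's inequality,
$$\mathrm{KL}\big((\mathsf R-\tilde{\mathsf R})_+/e\,\big\|\,\mathsf R_0\big)\le\log(C/e^2).$$
Compare the law of $T_m'$ given $(U,\Theta,y,G,T^0)$ with the reference measure $(1-\bar e)\delta_{\rm blank}+\bar e\,\mathsf R_0$. The expected divergence is at most
$$-\log(1-\bar e)+\bar e\log(1/\bar e)+\mathbb E[e\log(C/e^2)]=o(1).$$
The $T'_m$ are conditionally independent, so
$$I(y;T'\mid U,G,T^0)=o(M).\tag{15}$$

*Revealing a few labels.* This step follows the pinning idea of [27]. Fix $\eta\in(0,1)$. By (15) and the chain rule, some $m\in[\eta M/4,\eta M/2]$ satisfies
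$$I(y_m;T'\mid U,G,T^0,y_1,\dots,y_{m-1})=o(1).\tag{16}$$

Take a clustering rule with Bayes risk $R$, and symmetrize it by a random permutation of the batches. The products $y_i\hat y_i$ are then exchangeable. Their averages over $i<m$ and over $i\ge m$ differ from the full average by $o(1)$ in mean square. Fixing the global sign by majority vote on $i<m$ therefore predicts $y_m$ with error $R+o(1)$.

By (16) and Pinsker's inequality, the same error is achievable up to $o(1)$ without $T'$. The variables $(U,T^0)$ carry no further information about the labels given $G$. What remains is the Gaussian problem with at most $\eta M/2$ labeled points. Hence (G1) gives
$$\liminf R\ge\Phi(-\sqrt{\mu\rho_\eta}).$$
For $\mu=0$ this bound is immediate. As $\eta\to0$, every limit point of $\rho_\eta$ solves (5) and is thus at most $\rho$. This proves $\liminf R\ge\mathcal E(\beta,\mu)$.

*The case $\gamma=1$.* Append to each batch extra samples, ignored by the descriptor, so that the new model has $\gamma'>1$. By (2), its constant satisfies $j_d'\le\gamma'-1$. Letting $\gamma'\downarrow1$ gives the lower bound $1/2$. The same argument gives $\mathcal J(T)\to0$ when $S=o(p^2)$. □

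### F. Proof of Theorem 3

Use the same prior, and put $U_t=\exp_U(t\Theta)$. Since $d\le\pi/2$, the endpoints $U_{\pm d/2}$ are at distance $d$. The geodesic flow preserves the uniform law of $(U,\Theta)$.

The score of $T$ along this path is $2p\langle\dot U_t,\mathbb E_{Q_{U_t}}[P_t^\perp WU_t\mid T]\rangle$. Its mean square, averaged over the prior, is $4p^2k\mathcal J(T)/D$. Integrating over $t$ and using Theorem 1,
$$\mathbb E\,\mathrm{TV}(\mathsf R_{U,\Theta},\mathsf R_{U,-\Theta})\le dp\sqrt{k\mathcal J(T)/D}\le Cd\sqrt{S/p}.$$

Given $U$, $\Theta$ and all descriptors, the labels are independent. The mean absolute posterior expectation of each label equals the left side above. Hence, for every rule,
$$\mathbb E\Big|\frac1M\sum_my_m\hat y_m\Big|\le Cd\sqrt{S/p}+M^{-1/2}.\qquad\square$$

### G. Proof of Proposition 4

Fix any sequence of pairs at distance $d$. Both statistics are equivariant: $F(VX)=VF(X)V^H$. Write $F_{11},F_{21},F_{22}$ for the blocks of $F$ in a basis adapted to the true subspace.

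Subtracting a constant multiple of $I$ does not affect the algorithm. After doing so, Proposition 1 gives, simultaneously for all batches and with probability tending to one,
$$\|F\|\le C,\quad F_{11}=hI+o(1),\quad F_{21}^HF_{21}=b^2I+o(1),\quad\operatorname{Tr}F_{22}=o(p).\tag{17}$$
Here $h=j_r$ for $W$, and $h=q$ for $\hat P$. Thus $h^2/b^2$ equals $j_r$ or $j_d$, respectively. Put $\mu=\delta h^2/(2b^2)$.

Condition each batch on (17). This preserves independence, and invariance under the stabilizer of its subspace.

*Base point.* By invariance, $\mathbb E[F_m\mid y_m]=h_1P_{y_m}+h_0P^\perp_{y_m}$, with $h_1\to h$ and $h_0\to0$. For the average $\bar F$ in step 1, matrix concentration gives $\|\bar F-hP_+\|=o_P(1)$. Independence gives
$$\mathbb E\|(\bar F-h_1I)U_+\|_F^2\le C(k/M_0+d^2)=O(1/p).$$
With probability tending to one, $\bar F-h_1I\preceq-(h/2)I$ on the span of $U_0^\perp$. Therefore $\|(U_0^\perp)^HU_+\|_F=O_P(p^{-1/2})$. Condition on the first $M_0$ batches, and on this quantity being $O(p^{-1/2})$.

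*Features.* For each class, choose the adapted basis
$$[U_0,U_0^\perp]\exp\begin{pmatrix}0&-\Delta_y^H\\\Delta_y&0\end{pmatrix},\qquad\|\Delta_y\|_F=O(p^{-1/2}).$$
Expanding the two projectors gives $\|\Delta_+-\Delta_-\|_F=d+O(1/p)$. For a batch of class $y$, in Frobenius norm,
$$(U_0^\perp)^HFU_0=F_{21}+h\Delta_y+\Delta_y(F_{11}-hI)-F_{22}\Delta_y+O(1/p).$$
Multiply by $\sqrt{2p}/b$ and stack the batches as rows. We treat the terms separately.

1. The term $h\Delta_y$ gives a common vector plus $y\sqrt\mu\,\theta+o(1)$, for a unit vector $\theta$.
2. The third term and the remainder give rows of norm $o(1)$, and hence a matrix of norm $o(\sqrt M)$.
3. The rows $v_m=\sqrt p\,F_{22}\Delta_y$ are bounded. Conjugation invariance and (17) give $\mathbb E|u^HF_{22}u'|^2=o(1)$, uniformly over unit vectors $u,u'$. For $m\ne m'$, the product $\langle v_m,v_{m'}\rangle$ pairs $F_{22}$ with an independent matrix of bounded nuclear norm, so its mean square is $o(1)$. The Gram matrix of the rows thus has Frobenius norm $o_P(M)$, and the stacked matrix has norm $o_P(\sqrt M)$.
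4. Let $Z_m=G(F_{21})$ as in (8). Then $(\sqrt{2p}/b)F_{21}-Z_m=\sqrt p\,N_mE_m$, where $\max_m\|E_m\|=o_P(1)$ and the uniform frames $N_m$ are independent of the $E_m$. By (7), these rows are conditionally independent and sub-Gaussian with constant $o_P(1)$. Their matrix has norm $o_P(\sqrt M+\sqrt D)$.

Centering removes the common vector. It changes the signal by $o_P(\sqrt M)$, since the average label tends to zero. The added Gaussian vector restores the law of the noise, and the rotation makes $\theta$ uniform. The input to step 4 is therefore a sample from (6), with ratio $(1-\eta)\beta$, plus a matrix of norm $o_P(\sqrt M)$.

*Stability.* If $\beta\mu^2\le1$, there is nothing to prove, as the loss never exceeds $1/2$. Otherwise take $\eta$ with $(1-\eta)\beta\mu^2>1$. The singular value gap in (G2) makes the initialization stable under the perturbation. Each of the finitely many AMP steps is stable in normalized Euclidean norm, because the denoisers and their derivatives are Lipschitz. The final signs are stable, because the limiting scores have no atom at zero. The loss is thus at most $\eta+\Phi(-\sqrt{\mu\rho_t})+o_P(1)$. Choose $\eta$ small and then $t$ large.

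*Rounding and unknown textures.* Rounding a basis of $\hat P$ to precision $p^{-4}$ uses at most $10pk\log_2p$ bits. It changes each $F_m$ by $O(p^{-3})$ in Frobenius norm, which is absorbed in the errors above.

Finally, Bernstein's inequality gives $\mathbb P(|\hat\tau_i-\tau_i|>\varepsilon)\le2e^{-c\varepsilon^2k^2/p}$. If $k^2/(p\log p)\to\infty$, the plug-in version of $W$ is therefore within any fixed distance of $W$ in operator norm, w.o.p. When $\gamma>1$, the same holds for $\hat P$, by the gap in Proposition 1. The plug-in statistics are equivariant and satisfy (17), so the proof applies to them unchanged. □

## References

[1] O. Tuzel, F. Porikli, and P. Meer, "Human detection via classification on Riemannian manifolds," in *Proc. CVPR*, 2007.

[2] A. Barachant, S. Bonnet, M. Congedo, and C. Jutten, "Multiclass brain–computer interface classification by Riemannian geometry," *IEEE Trans. Biomed. Eng.*, vol. 59, 2012.

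[3] A. Collas, F. Bouchard, A. Breloy, G. Ginolhac, C. Ren, and J.-P. Ovarlez, "Probabilistic PCA from heteroscedastic signals: Geometric framework and application to clustering," *IEEE Trans. Signal Process.*, vol. 69, pp. 6546–6560, 2021.

[4] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[5] D. Paul, "Asymptotics of sample eigenstructure for a large dimensional spiked covariance model," *Statist. Sinica*, vol. 17, 2007.

[6] D. Hong, F. Yang, J. A. Fessler, and L. Balzano, "Optimally weighted PCA for high-dimensional heteroscedastic data," arXiv:1810.12862.

[7] J. K. Behne and G. Reeves, "Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity," in *Proc. AISTATS*, 2022.

[8] J. Fan, D. Wang, K. Wang, and Z. Zhu, "Distributed estimation of principal eigenspaces," *Ann. Statist.*, vol. 47, 2019.

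[9] Z. Li, X. Zhang, and W. Zhou, "Two-round distributed principal component analysis: Closing the statistical efficiency gap," preprint, 2025.

[10] M. Lelarge and L. Miolane, "Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting," in *Proc. IEEE CAMSAP*, 2019.

[11] A. Montanari and R. Venkataramanan, "Estimation of low-rank matrices via approximate message passing," *Ann. Statist.*, vol. 49, 2021.

[12] Z. Lyu and D. Xia, "Optimal clustering by Lloyd algorithm for low-rank mixture model," arXiv:2207.04600.

[13] L. Pesce, B. Loureiro, F. Krzakala, and L. Zdeborová, "Subspace clustering in high-dimensions: Phase transitions & statistical-to-computational gap," arXiv:2205.13527.

[14] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," arXiv:1902.02890.

[15] E. Price and Z. Xun, "Spectral guarantees for adversarial streaming PCA," arXiv:2408.10332.

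[16] R. Dudeja and D. Hsu, "Statistical-computational trade-offs in tensor PCA and related problems via communication complexity," arXiv:2204.07526.

[17] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan, "A unified approach to memory-sample tradeoffs for detecting planted structures," arXiv:2603.00770.

[18] E. A. Carlen, E. H. Lieb, and M. Loss, "A sharp analog of Young's inequality on $S^N$ and related entropy inequalities," *J. Geom. Anal.*, vol. 14, 2004.

[19] F. Barthe, D. Cordero-Erausquin, M. Ledoux, and B. Maurey, "Correlation and Brascamp–Lieb inequalities for Markov semigroups," *Int. Math. Res. Not.*, 2011.

[20] Y. Deshpande, E. Abbe, and A. Montanari, "Asymptotic mutual information for the balanced binary stochastic block model," *Inf. Inference*, vol. 6, 2017.

[21] T. Jaakkola and D. Haussler, "Exploiting generative models in discriminative classifiers," in *Proc. NIPS*, 1998.

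[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[24] Z. D. Bai and J. W. Silverstein, "No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 26, 1998.

[25] J. W. Silverstein and S.-I. Choi, "Analysis of the limiting spectral distribution of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[26] F. Rubio and X. Mestre, "Spectral convergence for a general class of random matrices," *Statist. Probab. Lett.*, vol. 81, 2011.

[27] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.
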